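# Adaptive Sampling Attains the Oracle Wasserstein Risk on Every Bounded Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner divides $n$ samples among $K$ unknown distributions and wants every empirical distribution to be accurate in the 1-Wasserstein distance. For each $K$, we construct a scheme whose risk is at most $1+o(1)$ times that of the oracle allocation, plus $o(n^{-1/2})$. This holds uniformly over all separable metric spaces of diameter at most one and all distributions on them. The main step is to forecast the expected Wasserstein error at sample size $n$ from $o(n)$ samples, including its leading constant, whatever its rate of decay. We also show that no such result holds for the discrepancy metric, where matching the oracle can require $K$ times its budget. Finally, we extend the scheme to the average error.

## 1 Introduction

Suppose a learner has $n$ samples to spend on $K$ distributions and is judged by the largest of the $K$ expected errors. An oracle finds the best allocation from the *learning curves* $T\mapsto\gamma_i(T)$, the expected errors after $T$ draws. Shekhar, Javidi and Ghavamzadeh (2019) asked whether an adaptive scheme can do as well, and sought one treatment for many distances. Their method replaces each curve by a formula with one estimable parameter. It needs an alphabet that is small relative to the budget, and they set aside distances that use a metric on the sample space. We answer their question for the Wasserstein distance, with no model for the learning curves.

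Two examples show why this is needed. **(1) Continuous transition kernels:** the next-state laws of a dynamical system may live on sets of unknown and different dimensions. Their errors can decay as $T^{-1/2}$, $\sqrt{\log T/T}$ or $T^{-1/d}$, and the exponent can change with $T$ (Ajtai et al., 1984; Weed and Bach, 2019). **(2) Open vocabularies:** under the discrete metric, the Wasserstein distance is total variation. On an infinite alphabet, the error then depends on symbols that the learner has never seen.

Constants matter here: at rate $T^{-1/d}$, a factor of two in risk corresponds to a factor of $2^d$ in samples. An additive $o(1)$ estimate of the curve is not enough, since every fixed curve tends to zero. The bootstrap also fails. For the uniform law on a very large alphabet, it reports a total variation error of about $1/e$ when the truth is about $1$.

Earlier work on adaptive allocation treats means (Antos et al., 2008; Carpentier et al., 2011; Aznag et al., 2025) or fixed finite alphabets (Shekhar et al., 2019). The leading constant of the Wasserstein error is understood in special models, such as finite spaces (Sommerfeld and Munk, 2018) and Euclidean densities in dimension at least three (Dobrić and Yukich, 1995). Data-dependent bounds are given by Cohen et al. (2020) for total variation, and by Maurer (2022) and Figueiredo et al. (2026) for Wasserstein distances. These bounds do not recover the leading constant. Valiant and Valiant (2016) extrapolate beyond the sample on unstructured alphabets, with additive error. Beretta and Rubinstein (2023) estimate transport costs additively on any $N$-point space from $\tilde O(N)$ samples.

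**Contributions.** In Sec. 3, we estimate the transport norm of a sum of small signed measures from a small fraction of them. The error is measured against their total length rather than the diameter of the space. In Sec. 4, we use this to forecast every Wasserstein learning curve to relative accuracy (Theorem 2) and to attain the oracle risk (Theorem 3). Sec. 5 gives the lower bound for discrepancy, and Sec. 6 treats the average error. The results are information-theoretic: we obtain no explicit rate for the $o(1)$ terms, and the estimator is not computationally practical.

**Technical tools.** The Wasserstein error combines nearly Gaussian long-range fluctuations with local structure that a small sample cannot see. The two interact, so we must estimate them jointly. Our main idea is to replace an optimal dual potential by one of very low entropy plus a local correction (Appendix B.4). We also adapt several known devices:

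- dyadic coupling (Komlós et al., 1975; Koltchinskii, 1994);
- graph containers (Kleitman and Winston, 1982);
- random greedy vertex covers (Veldt, 2022);
- local algorithms for linear programs (Kuhn et al., 2006);
- signed extrapolation in the sampling rate (Good and Toulmin, 1956).

## 2 Problem Setup

Let $P_1,\dots,P_K$ be Borel distributions on a separable metric space $(\mathcal X,d)$ of diameter at most one. Write $\hat P_T$ for the empirical distribution of $T$ i.i.d. draws from $P$.

**Choice of the Distance Measure.** For a finite signed measure $\sigma$, let
$$\|\sigma\|=\sup\{|\sigma f|: f\text{ is 1-Lipschitz},\ |f|\le1\}.$$
Then $W_1(P,Q)=\|P-Q\|$. The learning curve of $P$ is $\gamma(T)=\mathbb E\|\hat P_T-P\|$. By Jensen's inequality, $\gamma(T)$ is non-increasing and $T\gamma(T)$ is non-decreasing.

Rounding to a countable $1/n$-net changes every Wasserstein error by at most $2/n$, which our bounds absorb. We therefore take $\mathcal X$ countable in the proofs.

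**Allocation Scheme and Regret.** A scheme $\mathcal A$, possibly randomized, chooses each arm using past observations and pulls every arm at least once. It reports the empirical distribution $\hat P_i$ of all draws from arm $i$. Its risk, the oracle risk and the regret are
$$\mathcal L_n(\mathcal A)=\max_i\mathbb E\,W_1(\hat P_i,P_i),\qquad \mathcal L_n^*=\min_{T_1+\dots+T_K=n}\max_i\gamma_i(T_i),\qquad \mathcal R_n=\mathcal L_n-\mathcal L_n^*,$$
where the $T_i$ are positive integers.

**Notations.** A *$p$-sample* of a finite set retains each element independently with probability $p$. From a $p$-sample, one can generate independent samples whose rates sum to at most $p$.

For a nonempty finite $Y\subseteq\mathcal X$, let $N(Y,t)$ be the least number of closed $t$-balls centered in $Y$ that cover $Y$. Put
$$\Lambda(Y)=\sum_{j\ge0}2^{-j}N(Y,2^{-j}).$$
Then $\Lambda(Y)\ge2$, with equality for a singleton, and
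$$\Lambda(Y\cup\{x\})\le\Lambda(Y)+2d(x,Y).\tag{1}$$
Auxiliary symbols are local to each appendix.

## 3 General Estimation Problem

We first study a deterministic family of measures observed through a random subsample.

**Definition 1.** An *item* is a signed measure
$$\sigma_i=\sum_{u\in i^+}b_u\delta_{x_u}-\sum_{v\in i^-}b_v\delta_{x_v},\qquad \sum_{u\in i^+}b_u=\sum_{v\in i^-}b_v\le1,$$
with positive weights and at most $M$ atoms, called *vertices*. It comes with a *size* $s_i\in(0,2]$ that is at least the diameter of its atoms. A finite family of items, together with nonempty finite sets $Y_1\supseteq\dots\supseteq Y_{k_0}$, is *$(W,k_0)$-regular* if:

1. $\sum_i s_i\le W$;
2. every atom of item $i$ is within $8^ks_i$ of $Y_k$, for all $k\le k_0$;
3. $\Lambda(Y_k)\le W/k$, for all $k\le k_0$.

**Theorem 1.** *For all $\epsilon,p\in(0,1)$ and $M$, there are an integer $k_0$ and a randomized estimator $\hat F$, which sees only the sets $Y_k$ and a $p$-sample of the items, such that every $(W,k_0)$-regular family satisfies*
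$$\mathbb E\Big|\hat F-\big\|\textstyle\sum_i\sigma_i\big\|\Big|\le\epsilon W.$$

The proof uses the following single-scale lemma, proved in Appendix A. Its exponential upper tail lets us maximize over many programs.

**Lemma 1.** *Consider $N$ items, each with a number $t_i\in[-1,1]$ and at most $M$ vertices. Each vertex is positive or negative and has a weight $b_v\in[0,1]$. Each pair of vertices of opposite signs has a value $w_{uv}\in[0,1]$. Let*
$$U=\sum_it_i-\min\Big\{\sum_vb_vy_v:\ y\ge0,\ y_u+y_v\ge w_{uv}\Big\}.$$
*For all $\epsilon,p,M$, there are $C,\kappa>0$ and an estimator $\hat U$, which sees only the data within a $p$-sample of the items, such that*
$$|\hat U|\le CN,\qquad \mathbb P(\hat U>U+\epsilon N)\le Ce^{-\kappa N},\qquad \mathbb E(U-\hat U)_+\le\epsilon N+C.$$

*Proof Outline for Theorem 1.* We restrict the dual potential to lie near a function $\psi$ described on a sparse net. For fixed $\psi$, the resulting program nearly splits by scale, and Lemma 1 estimates each part. There is a circular difficulty: a sparser net allows fewer choices of $\psi$, but needs larger corrections, which weakens the concentration. We resolve it by showing that the net can be made arbitrarily sparser *after* the size of the corrections is fixed. The details are in Appendix B.

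## 4 Adaptive Allocation Algorithm

### 4.1 Forecasting the Learning Curve

We begin with a universal constraint on the shape of the curve (proof in Appendix C.2).

**Lemma 2.** *There is an absolute constant $C$ such that, for every $P$ and $1\le k\le n$,*
$$k\gamma(k)\le C(k/n)^{1/3}\big(n\gamma(n)+\sqrt n\big).$$

**Theorem 2.** *For all $\epsilon,\delta\in(0,1)$, there is $n_0$ such that the following holds for every $n\ge n_0$ and every $(\mathcal X,d)$. There is an estimator $\hat\gamma(n)$, using at most $\delta n$ draws, such that for every $P$,*
$$\mathbb E|\hat\gamma(n)-\gamma(n)|\le\epsilon\big(\gamma(n)+n^{-1/2}\big).$$

If $P$ is not a point mass, some bounded Lipschitz function has positive variance, so $\liminf\sqrt n\,\gamma(n)>0$. Letting $\epsilon$ and $\delta$ decrease slowly thus gives one estimator, using $o(n)$ draws, with
$$\hat\gamma(n)/\gamma(n)\to1\ \text{ in }L^1\qquad\text{for every such }P.$$

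*Proof Outline.* We divide $\mathcal X$ into cells using a pilot sample. Fluctuations between cells are reproduced by rescaling those of a small sample. Fluctuations within cells form a sum of items, one for each point of a large *virtual* sample. By Theorem 1, only a small fraction of these points need to be drawn. The details are in Appendix C.

### 4.2 Adaptive Allocation for the Wasserstein Distance

**Algorithm 1: Forecast and Allocate**

*Input:* $K$, $n$ and $\theta,\delta\in(0,1/2)$.

1. Set $h=\lfloor\theta n/K\rfloor$, $g=2K/\theta$ and $\mathcal T=\{h,2h,\dots\}\cap[1,n]$.
2. Draw $\lfloor\delta h\rfloor$ pilot samples from each arm.
3. For each $i$ and $T\in\mathcal T$, compute $\hat\gamma_i(T)$ from the pilot by Theorem 2, with accuracy $\delta$ and sample fraction $\delta/(2g)$.
4. Choose $T_1,\dots,T_K\in\mathcal T$ with $\sum_iT_i\le n$ to minimize $\max_i\hat\gamma_i(T_i)$.
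5. Bring each arm to $T_i$ draws, and give any remaining draws to arm 1.

We now state our main result (proof in Appendix D).

**Theorem 3.** *For every $K$ and $\epsilon>0$, there are $\theta,\delta,n_0$ such that, for all $n\ge n_0$, all $(\mathcal X,d)$ and all $P_1,\dots,P_K$, Algorithm 1 satisfies*
$$\mathcal R_n\le\epsilon\big(\mathcal L_n^*+n^{-1/2}\big).$$
*Consequently, a single scheme achieves $\limsup_n\mathcal L_n/\mathcal L_n^*\le1$ on every fixed instance in which some $P_i$ is not a point mass.*

**Remark 1.** Theorem 3 covers arbitrary measures on a bounded subset of $\mathbb R^d$ or of a separable Banach space, including singular measures. It also covers the $\ell_1$ distance on countable alphabets. The arms may have different convergence exponents, or none at all.

## 5 Lower Bound

It is natural to ask whether Theorem 3 holds for every norm on measures. It already fails for the discrepancy metric of Gibbs and Su (2002),
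$$D_{\rm disc}(P,Q)=\sup_{\text{closed balls }B}|P(B)-Q(B)|.$$
In this section, all risks refer to $D_{\rm disc}$.

**Theorem 4.** *Fix $K\ge2$ and $1\le c<K$. For each $n$ divisible by four, there is a finite metric space on which every scheme $\mathcal A$ has an instance with*
$$\mathcal L_{\lfloor cn\rfloor}(\mathcal A)-\mathcal L_n^*\ge\tfrac14(1-c/K)-o(1),$$
*where the $o(1)$ term depends only on $n$ and $K$.*

The proof is in Appendix E. Uniform allocation with budget $Kn$ always achieves risk at most $\mathcal L_n^*$. So for discrepancy, adaptivity does not reduce the worst-case budget factor needed to match the oracle.

## 6 Minimizing Average Error

Replace $\max_i$ by $K^{-1}\sum_i$ in both risks and in Step 4 of Algorithm 1. Theorem 3 then remains true. The only change in its proof is that $\gamma_i(n)\le\mathcal L_n^*$ becomes $\gamma_i(n)\le K\mathcal L_n^*$, which a smaller $\delta$ absorbs.

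## 7 Conclusion

We showed that not knowing the distributions costs nothing to first order under $W_1$, on any bounded separable metric space. Under discrepancy it can cost a factor $K$ in the budget. Three questions remain open: **1)** explicit rates and efficient algorithms, **2)** uniformity in $K$, and **3)** the distances $W_p$ for $p>1$.

## References

Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4.

Antos, A., Grover, V., and Szepesvári, C. (2008). Active learning in multi-armed bandits. *ALT*.

Aznag, A., Cummings, R., and Elmachtoub, A. (2025). An active learning framework for multi-group mean estimation. arXiv:2505.14882.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2.

Beretta, L. and Rubinstein, A. (2023). Approximate earth mover's distance in truly-subquadratic time. arXiv:2310.19514.

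Carpentier, A., Lazaric, A., Ghavamzadeh, M., Munos, R., and Auer, P. (2011). Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*.

Cohen, D., Kontorovich, A., and Wolfer, G. (2020). Learning discrete distributions with infinite support. arXiv:2004.12680.

Dobrić, V. and Yukich, J. (1995). Asymptotics for transportation cost in high dimensions. *J. Theoret. Probab.*, 8.

Figueiredo, E., Adams, S., and Laurenti, L. (2026). Efficient distribution learning with error bounds in Wasserstein distance. arXiv:2602.08063.

Gibbs, A. and Su, F. (2002). On choosing and bounding probability metrics. *Int. Stat. Rev.*, 70.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38.

Good, I. and Toulmin, G. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43.

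Kleitman, D. and Winston, K. (1982). On the number of graphs without 4-cycles. *Discrete Math.*, 41.

Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14.

Koltchinskii, V. (1994). Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. *J. Theoret. Probab.*, 7.

Komlós, J., Major, P., and Tusnády, G. (1975). An approximation of partial sums of independent RV's and the sample DF, I. *Z. Wahrsch. Verw. Gebiete*, 32.

Kuhn, F., Moscibroda, T., and Wattenhofer, R. (2006). The price of being near-sighted. *SODA*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Maurer, A. (2022). Concentration of the missing mass in metric spaces. arXiv:2206.02012.

Shekhar, S., Javidi, T., and Ghavamzadeh, M. (2019). Adaptive sampling for estimating multiple probability distributions. arXiv:1910.12406.

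Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *JRSS B*, 80.

Valiant, G. and Valiant, P. (2016). Instance optimal learning of discrete distributions. *STOC*.

Veldt, N. (2022). Growing a random maximal independent set produces a 2-approximate vertex cover. Preprint.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25.

## Appendix A: Proof of Lemma 1

Let $1/\theta$ be a large integer. Here $O(\cdot)$ hides factors depending only on $M$. Let $y^*$ be an optimal solution with values in $[0,1]$, and put $\Phi=\sum_vb_v(1-y_v^*)$.

The difference $U-\Phi$ is a sum of one bounded, observable term per item. Its rescaled sample sum is accurate enough by Hoeffding's inequality. It remains to estimate $\Phi$.

### A.1 The estimator

Fix an integer $Q$. We choose $\rho,\Delta,r,k,C_0,D,\tau$ in this order, as functions of $Q,\theta,p,M$. We use three independent batches, each of rate at most $p/4$.

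**Labels.** Let $R$ be a $\tau$-sample, with $\tau\le\min(p/4,\theta^2/Q)$. A labeling $\ell$ gives each vertex of $R$ a multiple of $\theta^2$ in $[0,1]$. It defines
$$\chi_v=\max_{v'}(w_{vv'}-\ell_{v'})_+,$$
where $v'$ ranges over the vertices of $R$ of the opposite sign, and an empty maximum is zero. Let $H$ join two distinct items if they contain a pair with $w_{uv}>\chi_u+\chi_v+2\theta$.

**Thinning.** Give the items independent rate-one Poisson clocks, run for time $\rho=\min(p/4,\theta/Q)$. The items whose clocks ring form the second batch. When a living item rings, it kills itself and its living neighbors.

Let $H'$ be the graph induced on the survivors. Its restriction to observed items is computable. An item that survives with degree at least $x$ faced killing rate at least $x$ throughout, so
$$\mathbb P(i\in H',\ \deg_{H'}i\ge x)\le e^{-\rho x}.\tag{2}$$

**Local gains.** Choose $\Delta$ with $e^{-\rho\Delta}\le\theta$. In an induced subgraph $G$ of $H'$, call an item *active* if its degree is at most $\Delta$. On the active items, consider
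$$\sum_vb_vy_v+\theta^{-1}\sum_{uv}(w_{uv}-y_u-y_v)_+^2,\qquad \min(1,\chi_v+\theta)\le y_v\le1,$$
where the second sum is over pairs in equal or adjacent items.

Projected gradient descent on a $\beta$-smooth convex function has error at most $\beta\,\mathrm{diam}^2/(2r_0)$ after $r_0$ steps (Beck and Teboulle, 2009, Thm. 3.1). Here $\beta=O(\Delta/\theta)$ and $\mathrm{diam}^2\le MN$. Starting from $y\equiv1$, a fixed number $r_0$ of steps therefore gives error $\theta N$.

Next raise each positive vertex by its largest violation. Since $x\le x^2/\theta+\theta/4$, this costs at most the penalty term plus $O(\theta N)$. Set $y=1$ on all other items. The result satisfies every constraint of the original program, because the lower bounds on $y$ handle nonadjacent items.

The gain $g_i(G)=\sum_{v\in i}b_v(1-y_v)\in[0,M]$ depends only on the ball of radius $r=r_0+2$ about $i$. Redefine it as zero if that ball has more than $k$ items.

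Call an item *heavy* if, in $H'$, its degree exceeds $\Delta$ or its $r$-ball has more than $k$ items. Comparing with the point $\max(y^*,\min(1,\chi+\theta))$ gives
$$0\le\Phi-\sum_{i\in G}g_i(G)\le\sum_v(\chi_v-y_v^*)_++O(\theta N)+M\,\#\{i: i\notin G\text{ or }i\text{ heavy}\}.\tag{3}$$

The number of items within distance $r$ of an item of degree above $x$ is at most $(x+1)^r\sum_{\deg i>x}(1+\deg i)$. By (2), its mean is at most $\theta N$ for large $x$. With $k=(x+1)^r$, the expected number of heavy items is at most $2\theta N$.

**Extrapolation.** Let $S$ be the third batch, of rate $p/4$, and let $S_q\subseteq S$ be nested $q$-samples. Put $q_0=p/16$. There are finitely many $c_j\in\mathbb R$ and $q_j\in[p/8,p/4]$ such that
$$\Big|\sum_jc_j(1-q_j)^x-\mathbf 1_{x=0}\Big|\le\theta q_0^k(1-q_0)^x\qquad(x=0,1,2,\dots).$$
Indeed, the sequences $(t^x)_x$, for $t$ in a subinterval of $(0,1)$, span a dense subspace of $c_0$. This follows from Hahn–Banach, since a power series with summable coefficients that vanishes on such an interval is zero.

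Writing $B_{ij}$ for the $r$-ball of $i$ in $G[S_{q_j}]$, define
$$T(G)=\sum_jc_j\sum_{i\in G[S_{q_j}]}q_j^{-|B_{ij}|}\,g_i(G[S_{q_j}]).$$

Consider a set $B\ni i$ whose items are all within distance $r$ of $i$ in $G[B]$. Let $\partial$ count the items of $G$ outside $B$ that are adjacent to an item at distance less than $r$ from $i$ in $G[B]$. The $r$-ball of $i$ in $G[S_q]$ equals $B$ with probability $q^{|B|}(1-q)^\partial$. The true ball is the only such $B$ with $\partial=0$. At $q=q_0$ these probabilities sum to at most one, so
$$\Big|\mathbb E\,T(G)-\sum_ig_i(G)\Big|\le\theta MN.\tag{4}$$

**Output.** If the squared degrees of $H'[S]$ sum to more than $C_0|S|$, abort and put $\hat\Phi_\ell=0$. Otherwise put $\hat\Phi_\ell=T(H')_+$. By (2), Markov's inequality and a Chernoff bound for $|S|$, we can choose $C_0$ so that a fixed labeling aborts with probability at most $\theta+e^{-pN/32}$.

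### A.2 The upper tail

Condition on $H'$. Let $X$ be the union of a maximal family of disjoint stars with $D$ leaves, where $D$ is large.

*Case 1: there are at least $N/D^{3/2}$ stars.* Independently, each has its center and at least $pD/8$ leaves in $S$ with probability at least $p/8$. Except with probability exponentially small in $N$, the squared degrees then sum to at least $p^3\sqrt D\,N/1024>C_0N$, and we abort.

*Case 2: there are fewer stars.* Then $|X|\le2N/\sqrt D\le\theta N$. If we do not abort, Cauchy–Schwarz shows that at most $\sqrt{C_0N|X|}$ edges of $H'[S]$ meet $X$.

Suppose deleting $X$ changes a term of $T$ indexed by $i\notin X$. Then $i$ reaches one of those edges by a path of length less than $r$, through items of degree less than $k$ in $(H'-X)[S_{q_j}]$. So at most $|X|+k^r\sqrt{C_0N|X|}$ terms change for each $j$. For large $D$, this gives $|T(H')-T(H'-X)|\le\theta N$. Finally, $H'-X$ has maximum degree less than $D$, so McDiarmid's inequality applies to $T(H'-X)$.

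Together with (4), we obtain $\kappa_Q>0$, independent of $\tau$, such that with probability at least $1-2e^{-\kappa_QN}$ we either abort or have
$$\Big|T(H')-\sum_ig_i(H'-X)\Big|=O(\theta N),\qquad |X|\le\theta N.\tag{5}$$
In both events, (3) gives $\hat\Phi_\ell\le\Phi+O(\theta N)$.

Except with probability $e^{-\tau N/3}$, there are at most $(1+\theta^{-2})^{2M\tau N}$ labelings. Choose $\tau=\tau(Q)$ to make this at most $e^{\kappa_QN/2}$. For any fixed $Q_0$, the estimator
$$\hat\Phi=\max_{Q\le Q_0}\max_\ell\hat\Phi_\ell$$
then has the required upper tail. It is also bounded by a constant times $N$.

### A.3 The lower tail

For a positive vertex $u$, let $\alpha_u^j$ be the $j$th largest of the numbers $(w_{uv}-y_v^*)_+$. For a negative vertex $v$, let $\beta_v^{j,Q}$ be the $Q$th largest of the numbers $(w_{uv}-\alpha_u^j)_+$. Missing order statistics are zero. Put $Q'=\lceil M/(\theta^2\tau(Q))\rceil$.

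There is $Q_0$ such that every instance has integers $j$ and $Q$ with $j/\theta^2\le Q\le Q_0$ and
$$\sum_u(\alpha_u^j-\alpha_u^{Q'})\le\theta^2N,\qquad\sum_v(\beta_v^{j,Q}-\beta_v^{j,Q'})\le\theta^2N.\tag{6}$$
Otherwise, take a counterexample for each $Q_0$. Pass to a subsequence along which all the numbers $\sum\alpha^j/N$ and $\sum\beta^{j,Q}/N$ converge. The limits are bounded, and monotone in $j$ and in $Q$ respectively. Choosing first $j$ and then $Q$ large gives a contradiction.

Label the negative vertices of $R$ by $y^*$ and the positive ones by $\alpha^j$, rounded. For a fixed $u$, with probability at least $1-2\theta^2$, the batch $R$ misses its top $j-1$ vertices and meets its top $Q'$ vertices, if that many exist. Then $\chi_u$ lies between $\alpha_u^{Q'}$ and $\alpha_u^j$, up to rounding. The same argument applies to negative vertices. With $\chi^*=(\alpha^j,\beta^{j,Q})$, (6) therefore gives
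$$\mathbb E\sum_v|\chi_v-\chi_v^*|=O(\theta^2N).$$

We have $\alpha^j\le y^*$. If $\beta_v^{j,Q}>y_v^*$, then at least $Q$ vertices $u$ satisfy $w_{uv}-y_v^*>\alpha_u^j$. Each $u$ does so for fewer than $j$ vertices $v$, so there are at most $jMN/Q$ such $v$. Hence $\mathbb E\sum(\chi-y^*)_+=O(\theta^2N)$.

Let $E$ be the set of items having a vertex with $|\chi_v-\chi_v^*|>\theta$. Then $\mathbb E|E|=O(\theta N)$. Every edge of $H-E$ comes from a pair with $w_{uv}>\chi_u^*+\chi_v^*$, so $H-E$ has at most $QMN$ edges.

During thinning, the two ends of a living edge kill each other at equal rates. So, given $R$, the expected number of neighbors killed by items of $E$ is at most $|E|$. The expected total number killed is thus at most $2\mathbb E|E|+\rho N+2\rho QMN=O(\theta N)$.

Combining this with (3), (5) and the abort probability gives $\mathbb E(\Phi-\hat\Phi)_+\le O(\theta N)+C$. Taking $\theta$ small completes the proof. ∎

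## Appendix B: Proof of Theorem 1

Fix a small $\theta$. Here $O(\cdot)$ hides absolute constants. Let $\Sigma=\sum_i\sigma_i$ and $F=\|\Sigma\|\le W$. Let $f^*:\mathcal X\to[0,1]$ be an optimal potential. Let $\phi$ be an optimal transport plan from the positive vertices $u$ to the negative vertices $v$.

Each vertex inherits the size of its item. Put $d_{uv}=d(x_u,x_v)$ and $D_{uv}=d_{uv}+s_u+s_v$, so that $\sum\phi_{uv}D_{uv}\le3W$. Call a pair *$L$-short* if $D_{uv}\le L\min(s_u,s_v)$.

### B.1 A restricted dual program

Using a first batch, take nested samples of the items with rates $\tau_k=p/(2Mk8^k)$. Add the atoms of the $k$th sample to $Y_k$, giving nested sets $\bar Y_k$. By (1),
$$\mathbb E\Lambda(\bar Y_k)\le2W/k.\tag{7}$$

The *upper extension* of a 1-Lipschitz function $f$ on $Y$ is $x\mapsto\min_{y\in Y}\{f(y)+d(x,y)\}$. Let $\Psi_{m,k}$ consist of the averages of $m$ upper extensions of 1-Lipschitz functions $\bar Y_k\to[0,2]$. These classes decrease in $k$.

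The program has parameters $L\ge2$ and $(m,a,k')$, with $B:=8^a\ge L$ and $a<k\le k'$. The index $k=k(m,a)$ is fixed in B.3. Put $r(x)=d(x,\bar Y_a)$, so that $r\le Bs$ at every vertex of size $s$. For $\psi\in\Psi_{m,k}$, let $A_u=\psi(x_u)$ and
$$A_v=\max\Big\{\psi(x_v)-2r(x_v),\ \max_{y\in\bar Y_{k'}:\,d(x_v,y)\le2Ls_v}\big(\psi(y)-d(x_v,y)\big)\Big\},$$
ignoring the inner maximum if it is empty.

Let $U(\psi)$ be the maximum of $\sum b_uf_u-\sum b_vf_v$ subject to
$$f_u\le A_u,\qquad f_v\ge A_v,\qquad f_u-f_v\le c_{uv}\ \text{ for $B$-short pairs}.$$
Here $c_{uv}=d_{uv}$ for $L$-short pairs, and $c_{uv}=3d_{uv}$ otherwise.

### B.2 Upper bound on the program

Let $L'\ge8^{k'}/\theta$. Say that a pair is *in the band* if $D_{uv}/s_u$ or $D_{uv}/s_v$ lies in $(L,L')$. We claim that, for every $\psi$,
$$U(\psi)\le F+6\theta W+4\sum_{\rm band}\phi_{uv}D_{uv}.\tag{8}$$
The objective equals $\sum\phi_{uv}(f_u-f_v)$, so we bound each pair. Outside the band, one of three cases holds.

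- The pair is $L$-short. Then $f_u-f_v\le d_{uv}$.
- We have $D_{uv}\ge L's_v$. Then $f_u-f_v\le d_{uv}+2Bs_v\le d_{uv}+2\theta D_{uv}$.
- We have $L's_u\le D_{uv}\le Ls_v$. Some $y\in\bar Y_{k'}$ is within $\theta D_{uv}$ of $x_u$, hence within $2Ls_v$ of $x_v$. Its term in $A_v$ gives $f_u-f_v\le d_{uv}+2\theta D_{uv}$.

In the band, a $B$-short pair has $f_u-f_v\le3d_{uv}$. Any other pair has $\min(r(x_u),r(x_v))\le D_{uv}$. Then $r(x_v)\le2D_{uv}$, and $f_u-f_v\le d_{uv}+4D_{uv}$. This proves (8).

### B.3 Estimating the program

Substitute $y_u=A_u-f_u$ and $y_v=f_v-A_v$. The program takes the form in Lemma 1, with $|t_i|\le3Bs_i$ and
$$w_{uv}=(A_u-A_v-c_{uv})_+\le2Bs_v$$
for $B$-short pairs. For other pairs, $w_{uv}=0$.

**Splitting by scale.** Let $q=\lceil2^{a+2}B/\theta\rceil$. Choose a uniform residue modulo $q$, once for each $a$. Group the items by size into intervals $(hB^{-q},h]$, where $h=B^j$ and $j$ has that residue. Let $U_G$ be the value of the program restricted to group $G$.

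A $B$-short pair across two groups has both sizes within a factor $B$ of a boundary. Raising $y_v$ by $2Bs_v$ at all negative vertices with such sizes restores these constraints. So, for all $\psi$,
$$U(\psi)\le\sum_GU_G(\psi)\le U(\psi)+E_a,\qquad\mathbb EE_a\le4BW/q\le2^{-a}\theta W,$$
where $E_a$ does not depend on $\psi,L,m,k'$.

**Covering the class.** For each group, take a cover of $\Psi_{m,k}$ by its own members, in the supremum norm, with radius $t_G=\theta h_GB^{-q}$. Let $\psi_G$ be the member assigned to $\psi$. Moving all the bounds $A$ by at most $t_G$ changes $U_G$ by at most $2t_G|G|\le2\theta\sum_{i\in G}s_i$.

We count as in Kolmogorov and Tikhomirov (1959). Record a Lipschitz function on successive $2^{-j}$-nets of $\bar Y_k$, to precision $2^{-j}$. Given the preceding level, each value has $O(1)$ possibilities. Upper extension does not increase supremum distances. So the cover sizes $\mathcal N_G$ can be taken to satisfy
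$$\log\mathcal N_G\le O(m)\sum_{j\ge0:\,2^{-j}\ge t_G/6}N(\bar Y_k,2^{-j}),\qquad\text{hence}\qquad\sum_Gt_G\log\mathcal N_G\le O(m)\Lambda(\bar Y_k).$$

**Applying Lemma 1.** Using an independent second batch of rate $p/2$, apply Lemma 1 to each group and each member of its cover. Rescale by $3Bh_G$ and use accuracy $\epsilon_0=\theta B^{-q}/(3B)$. Put $\hat U(\psi)=\sum_G\hat U_G(\psi_G)$.

In rescaled units, the largest overestimate in group $G$ is at most $\epsilon_0|G|+C'\log\mathcal N_G+\xi_G$, where $\xi_G\ge0$ and $\mathbb E\xi_G\le C'$. To see this, use the union bound if $\log\mathcal N_G\le\kappa|G|/2$, and the deterministic bound otherwise.

Summing over groups gives, simultaneously for all $\psi$,
$$\hat U(\psi)\le U(\psi)+3\theta W+E_a+C_{m,a}\Lambda(\bar Y_k)+\xi,\qquad\mathbb E\xi\le C_{m,a}.\tag{9}$$
For each $\psi$ independent of the second batch, we also have
$$\mathbb E(U(\psi)-\hat U(\psi))_+\le3\theta W+C_{m,a}.\tag{10}$$
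The constant $C_{m,a}$ depends on $\theta,p,M$, but **not** on $L,k,k'$. We may therefore fix
$$k(m,a)=\max\{a+1,\ \lceil2^{m+a}C_{m,a}/\theta\rceil\}.\tag{11}$$

### B.4 A low-entropy potential is nearly optimal

**Lemma 3.** *For every $L$, there is a finite list of triples $(m,a,k')$ with the following property. Every regular family with $k_0$ large enough has a listed triple, and a $\psi\in\Psi_{m,k(m,a)}$ determined by the family and the first batch, such that $\mathbb E(F-U(\psi))_+=O(\theta W)$.*

*Proof.* Suppose not. For each $t$, take a family with $k_0\ge t$ for which all triples with entries at most $t$ fail. We construct one triple that works along a subsequence.

Let $\psi_j$ be the upper extension of $f^*$ from $\bar Y_j$. These functions increase with $j$, and
$$0\le\psi_j-f^*\le2d(\cdot,\bar Y_j).$$
Let $\deg u$ count the items containing a vertex that forms an $L$-short pair with $u$. Pass to a subsequence along which, for all $Q$ and $j$, the numbers
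$$\frac1W\sum_{\deg u\le Q}s_u\qquad\text{and}\qquad\frac1W\mathbb E\sum_u\min\{(\psi_j-f^*)(x_u),\,2Ls_u\}\tag{12}$$
converge. Both sequences of limits are bounded and non-decreasing. Fix $Q$ beyond which the first increases by less than $\theta/L$. Fix $j_0$, with $8^{j_0}\ge L$, beyond which the second increases by less than $\theta$.

Form a random vector $z_j$ with one coordinate $\Sigma\psi_j/W$, and one coordinate
$$\frac{\psi_j(x_u)-\psi_j(x_v)}{\sqrt{s_uW}}$$
for each $L$-short pair with $\deg u\le Q$. Then $|z_j|^2\le A:=1+QM^2L^2$. Pass to a further subsequence so that all the numbers $\mathbb E\langle z_j,z_{j'}\rangle$ converge.

Let $\eta=\theta^2/(8QM^2)$. By Ramsey's theorem, there is an infinite set of indices above $j_0$ whose limiting off-diagonal inner products lie in an interval of length $\eta$. Put $m=\lceil A/\eta\rceil$. The averages of $z_j$ over any two disjoint $m$-subsets of this set have limiting mean squared distance at most
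$$2\eta+4A/m<\theta^2/(QM^2).\tag{13}$$

Choose a first $m$-subset, and let $a$ be its largest index. Then choose a second, entirely above $k(m,a)$, and let $k'$ be its largest index. Let $\psi^\circ$ and $\psi$ be the averages of $\psi_j$ over the first and second subsets. Set
$$g=\psi-\psi^\circ\ge0,\qquad f=f^*+g.$$

The function $f$ is 3-Lipschitz and satisfies $\psi-2r\le f\le\psi$. Moreover, $f\ge f^*$, and $\psi=f^*$ on $\bar Y_{k'}$. So $f$ meets all constraints of the program except possibly those on $L$-short pairs. We repair these by lowering each $f_u$ by
$$e_u=\max_{v:\,(u,v)\text{ is $L$-short}}(g(x_u)-g(x_v))_+\le2Ls_u.$$
Therefore $F-U(\psi)\le|\Sigma g|+\sum_ue_u$. For large $t$, (13) gives $\mathbb E|\Sigma g|\le\theta W$. We split the remaining sum into three parts.

- *Vertices with $\deg u\le Q$.* The sum of $s_u$ over their $L$-short pairs is at most $QM^2W$. By Cauchy–Schwarz and (13), they contribute at most $\theta W$ in expectation.
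- *Vertices within $Ls_u$ of $\bar Y_{k'}$.* Here $e_u\le g(x_u)\le(\psi_{k'}-\psi_{j_0})(x_u)$, and the truncation in (12) is inactive up to index $k'$. They contribute at most $\theta W$ in expectation.
- *The remaining vertices.* If $\deg u>Q'$, then $x_u$ is farther than $Ls_u$ from $\bar Y_{k'}$ with probability at most $(1-\tau_{k'})^{Q'}$. Choose $Q'$ to make this at most $\theta/(LM)$. For large $t$, the vertices with $Q<\deg u\le Q'$ have total size at most $\theta W/L$. The expected contribution is at most $4\theta W$.

The triple $(m,a,k')$ thus works for all large $t$ in the subsequence, a contradiction. ∎

### B.5 The final estimator

Let $J=\lceil\theta^{-1/2}\rceil$ and $L_1=2$. Given $L_j$, let $L_{j+1}$ be the largest value of $8^{k'}/\theta$ over its list. Let $\hat F_j$ be the maximum of $\hat U(\psi)$ over that list and all $\psi$. Output $\hat F=\min_{j\le J}\hat F_j$.

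Each pair lies in at most two of the bands $(L_j,L_{j+1})$. So some band has $\sum\phi_{uv}D_{uv}\le6W/J$. Apply (8) and (9) to this band. The terms $E_a$, summed over $a$, have expectation at most $\theta W$. By (7) and (11), the terms $C_{m,a}\Lambda(\bar Y_{k(m,a)})$, summed over the listed pairs $(m,a)$, have expectation at most $2\theta W$. Hence
$$\mathbb E(\hat F-F)_+\le O(\theta W+W/J)+C'',$$
where $C''$ depends only on $\theta,p,M$.

By Lemma 3 and (10), $\mathbb E(F-\hat F)_+\le J\,(O(\theta W)+C'')$. Finally, $W\ge k_0\Lambda(Y_{k_0})\ge2k_0$. Choosing $\theta$ small and then $k_0$ large completes the proof. ∎

## Appendix C: Analysis of the Forecast

Here $C$ denotes absolute constants. Let $S_k=\sum_{j\le k}\delta_{X_j}$, and let $\varepsilon_j$ be independent random signs. Put
$$v(k)=k\gamma(k),\qquad R(k)=\mathbb E\Big\|\sum_{j\le k}\varepsilon_j\delta_{X_j}\Big\|,\qquad V=R(n).$$
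Both $v$ and $R$ are non-decreasing. Symmetrization gives $v(k)\le2R(k)$ and $R(k)\le2v(k)+\sqrt k$. Testing with a constant function gives $V\ge\sqrt{n/2}$.

We also use the contraction inequality (Ledoux and Talagrand, 1991): for independent centered vectors $W_j$,
$$\mathbb E\Big\|\sum a_jW_j\Big\|\le2\max|a_j|\ \mathbb E\Big\|\sum W_j\Big\|.$$

### C.1 Nearest neighbors and cells

Assume $n\ge2$, and let $\rho_k=\mathbb E\,d(X_0,\{X_1,\dots,X_k\})$. We first show that
$$\rho_k\le CVn^{-1/3}k^{-2/3}\qquad(1\le k\le n).\tag{14}$$

Draw $z_0,\dots,z_k$ from $P$, and let $\ell_j$ be the distance from $z_j$ to the nearest other draw. The functions $h_j=(\ell_j/2-d(\cdot,z_j))_+$ have disjoint supports, and every sum $\sum\pm h_j$ is 1-Lipschitz. Testing on the $z_j$ themselves gives $R(k+1)\ge(k+1)\rho_k/2$. It follows that $\rho_{\lfloor n/a\rfloor}\le2Va/n$ for integers $1\le a\le n$.

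Now test on an independent $n$-sample. Form $a$ groups of size $\lfloor n/a\rfloor$ and consider the point nearest to $z_j$ in each. By the Khintchine and Cauchy–Schwarz inequalities,
$$V\ge\frac1{\sqrt2}\,\mathbb E\sum_j\Big(\sum_ih_j(X_i)^2\Big)^{1/2}\ge\sqrt{\frac a2}\,(k+1)\Big(\frac{\rho_k}2-\frac{2Va}n\Big).$$
Taking $a=\lceil(n/k)^{2/3}\rceil$ proves (14).

**An order on the space.** Draw $m=8^J\le n$ points. Form a tree whose level $j$ consists of the first $8^j$ draws, and attach each node to a nearest node of the preceding level. Assign each $x$ to a nearest leaf, and let $\pi_j(x)$ be that leaf's ancestor at level $j$.

Order points by the depth-first order of their leaves. Break ties with independent uniform marks attached to all draws. The position of a draw in this order can then be identified with a uniform point of $[0,1]$.

Let $D_j(x)=d(x,\pi_j(x))$. We have $D_j(x)\le2D_{j+1}(x)+d(x,\text{level }j)$. Let $\ell_j$ now denote the length of the path visiting level $j$ in order. It is at most twice the total length of the edges above that level. By (14),
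$$\mathbb ED_j(X)\le\sum_{i=j}^J2^{i-j}\rho_{8^i}\le CVn^{-1/3}4^{-j},\qquad\mathbb E\ell_j\le CVn^{-1/3}2^j.\tag{15}$$
The position $t_j(x)$ of $\pi_j(x)$ along this path is monotone in the order, and
$$d(x,x')\le D_j(x)+D_j(x')+|t_j(x)-t_j(x')|.\tag{16}$$

**Cells.** Partition the order into $m$ intervals, called cells, in one of two ways:

- into intervals of equal probability;
- by cutting at every $b$th point of a fresh pilot sample of size $mb-1$, where $b\ge2$.

Merge consecutive cells dyadically into a binary tree. For a node $I$, let $q_I$ be its probability, $P_I$ its conditional law, and $I_0,I_1$ its children. Put $\omega_I=\iint d\;dP_I\,dP_I$ and
$$\Omega=\sum_{I\text{ internal}}\|P_{I_0}-P_{I_1}\|+\sum_{I\text{ cell}}\omega_I.$$
Both partitions satisfy
$$\mathbb E\Omega\le CV(m/n)^{1/3},\qquad\mathbb E\sum_{I\text{ cell}}q_I\omega_I\le CV(m/n)^{1/3}/m.\tag{17}$$

For the first bound, note that $\mathbb E\sum_{\operatorname{depth}I=i}P_ID_j\le2^{i+1}\mathbb ED_j(X)$. This is clear for equal cells. For pilot cells it holds because, given the cuts at depth $i$, the $mb2^{-i}-1$ pilot points inside $I$ are i.i.d. from $P_I$. At each depth, the oscillations of $t_j$ sum to at most $\ell_j$. Now use (15) and (16) with $j=\lfloor i/3\rfloor$, and sum over depths.

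For the second bound, the cell containing any fixed position has expected probability at most $2/m$. Applying this at the jumps of $t_J$ bounds the expectation by $2\mathbb ED_J(X)+2\mathbb E\ell_J/m$.

### C.2 Gaussian coupling and proof of Lemma 2

Let $\Pi$ replace each marked point by the law $P_I$ of its cell. Let $N_I$ count the points of $S_k$ in $I$, and put $a_I=q_{I_0}/q_I$. Telescoping gives
$$\Pi S_k-kP=\sum_{I\text{ internal}}(N_{I_0}-a_IN_I)(P_{I_0}-P_{I_1}).$$
With independent standard normal variables $g_I$, define
$$G=\sum_{I\text{ internal}}\sqrt{q_Ia_I(1-a_I)}\;g_I\,(P_{I_0}-P_{I_1}).$$

A binomial law is within $W_1$-distance one of the normal law with the same mean and variance (Goldstein, 2010). Also $\mathbb E|\sqrt{N_I}-\sqrt{kq_I}|\le1$. Generate the counts from the root down, by quantile coupling with the $g_I$. Given the cells, for every $k\ge1$,
$$\mathbb E\|\Pi S_k-kP-\sqrt k\,G\|\le2\Omega.\tag{18}$$
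By Jensen's inequality, $\mathbb E\|\Pi S_n-nP\|\le v(n)$. Hence
$$\mathbb E\|G\|\le CV/\sqrt n.\tag{19}$$

For $k\le n$, take equal cells with $k/8<m\le k$. By (17)–(19),
$$v(k)\le k\,\mathbb E\sum q_I\omega_I+\sqrt k\,\mathbb E\|G\|+2\mathbb E\Omega\le CV(k/n)^{1/3}.$$
This proves Lemma 2. It also gives
$$R(k)\le CV(k/n)^{1/3}.\tag{20}$$

### C.3 Replacing $P$ by a finite sample

For an integer $\lambda\ge1$, let $S'$ be an independent sample of size $\lambda n$, and put $Z=S_n-S'/\lambda$. We claim that
$$v(n)\le\mathbb E\|Z\|\le v(n)+CV/\sqrt\lambda.\tag{21}$$

The first inequality is Jensen's. For the second, draw $\lambda n$ pairs from an optimal coupling of $S_n/n$ and $P$. Their second coordinates form $S'$, and their first coordinates form a bootstrap sample $S^*$. Thus
$$\mathbb E\|Z\|\le v(n)+\mathbb E\|S_n-S^*/\lambda\|.$$

By symmetrization, the last term is at most $(2/\lambda)\mathbb E\|\sum_j\eta_j\delta_{X_j}\|$, where $\eta_j$ sums random signs over the resampled copies of index $j$. The $\eta_j$ are jointly sign-symmetric and independent of the $X_j$, and $\mathbb E\eta_j^4\le6\lambda^2$. By (20) and concavity,
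$$\mathbb E\Big\|\sum\eta_j\delta_{X_j}\Big\|\le\int_0^\infty\mathbb E\,R(\#\{j:|\eta_j|>t\})\,dt\le CV\int_0^\infty\mathbb P(|\eta_1|>t)^{1/3}dt\le CV\sqrt\lambda.$$
This proves (21). The Efron–Stein inequality also gives $\operatorname{Var}\|Z\|\le n$.

### C.4 A surrogate for the sampling error

Fix $0<\tau\ll p<1$. Put $k=\lceil pn\rceil$, choose $m=8^J\in(\tau n/8,\tau n]$, and use pilot cells with $b=\lfloor k/m\rfloor$.

Let $\hat P_I$ be the empirical law of the $b-1$ pilot points inside cell $I$. Define $\hat\Pi$ like $\Pi$, with $\hat P_I$ in place of $P_I$. With two further independent $k$-samples, put
$$Z^\circ=\sqrt{n/(2k)}\,\big(S_k^{(1)}-S_k^{(2)}\big),\qquad\Sigma=Z-\hat\Pi Z+\hat\Pi Z^\circ.$$

**Lemma 4.** *For $\theta\in(0,1)$ and large $n$, there is a coupling of $\Sigma$ with a copy $\tilde Z$ of $Z$ such that*
$$\mathbb E\|\Sigma-\tilde Z\|\le CV\big(\theta^{1/3}+\lambda^{-1/2}+\tau^{1/3}/(\theta p)\big).$$

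*Proof.* First replace $\hat\Pi$ by $\Pi$. The change is $\sum_I\eta_I(\hat P_I-P_I)$, where $\eta_I=(Z^\circ-Z)(I)$. Given the cells, $\mathbb E\eta_I^2\le3nq_I$, and $\eta$ is independent of the interior pilot points.

Clip $\eta_I$ at $\pm\theta(b-1)$. By contraction and symmetrization, the clipped part contributes at most $4\theta R(mb-1)\le4\theta V$. Since $(x-t)_+\le x^2/(4t)$, the remainder contributes at most
$$\frac{Cn}{\theta b}\,\mathbb E\sum q_I\omega_I\le\frac{CV\tau^{1/3}}{\theta p}.$$

Next, couple the two $k$-samples to independent Gaussians $G^{(1)},G^{(2)}$ as in (18). Couple the cell counts $\tilde N_I$ of a new $n$-sample $\tilde S$ to $(G^{(1)}-G^{(2)})/\sqrt2$. Fill the cells of $S_n$ and $\tilde S$ from common i.i.d. lists, one per cell. Put $\tilde Z=\tilde S-S'/\lambda$. Then $Z-\Pi Z+\Pi Z^\circ-\tilde Z$ is the sum of three terms:
$$\big[\Pi Z^\circ-(\Pi\tilde S-nP)\big]+\frac{\Pi S'-\lambda nP}{\lambda}+\big[(S_n-\Pi S_n)-(\tilde S-\Pi\tilde S)\big].$$
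By (17)–(19), the first two have expected norms at most $CV\tau^{1/3}/\sqrt p$ and $CV/\sqrt\lambda$.

The third consists, in each cell, of $|N_I-\tilde N_I|$ independent terms $\pm(\delta_X-P_I)$. Let $N_I^\circ$ be the counts of an independent sample of size $\lceil\theta n\rceil$. By contraction, the first $\min(|N_I-\tilde N_I|,N_I^\circ)$ terms of all cells together contribute at most
$$2\,\mathbb E\|S_{\lceil\theta n\rceil}-\Pi S_{\lceil\theta n\rceil}\|\le4v(\lceil\theta n\rceil)\le CV\theta^{1/3}.$$

For the rest, apply $(x-t)_+\le x^2/(4t)$ with $t=\mathbb EN_I^\circ$ and $x=|N_I-\tilde N_I|+|N_I^\circ-t|$. The expected number of remaining terms in each cell is at most $C/\theta$. They contribute at most $C\,\mathbb E\Omega/\theta$. ∎

### C.5 Proof of Theorem 2

Put $p=\delta\epsilon^2/20$. Choose $\theta$ and $\lambda$, and then $\tau$, so that the errors in (21) and Lemma 4 are at most $\epsilon V$. Below, $C'$ may depend on these choices, but not on $n$, $P$, $\mathcal X$ or $k_0$. In particular, $b\le C'$.

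**The items.** For a marked point $x$ in cell $I$, let $\sigma_x=\delta_x-\hat P_I$. Then $Z-\hat\Pi Z$ is the sum of the items $\sigma_x$ for $x\in S_n$ and $-\sigma_x/\lambda$ for $x\in S'$. Each has $b$ atoms. By (17), each has expected diameter at most $C'V/n$.

The measure $\hat\Pi Z^\circ$ consists of $k(b-1)$ positive and $k(b-1)$ negative atoms, all of weight $w=\sqrt{n/(2k)}/(b-1)$. For small $\tau$, we have $1/C'\le w\le1$. An optimal matching splits it into two-atom items of total diameter $\|\hat\Pi Z^\circ\|/w$. This total has mean at most $C'V$, because
$$\mathbb E\|\hat\Pi Z^\circ\|\le\sqrt{n/(2k)}\,\big(2v(k)+2k\,\mathbb E\|\sigma_X\|\big).$$
Thus $\Sigma$ is a sum of at most $C'n$ items.

**Regularity.** Let $Y_j$ consist of the first $\lceil8^{-j}pn\rceil$ points of a fresh sample. Set
$$s_i=\operatorname{diam}(\sigma_i)+\sum_{j\le k_0}8^{-j}\max_{v\in i}d(x_v,Y_j),\qquad W=\sum_is_i+\sum_{j\le k_0}j\Lambda(Y_j).$$
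After discarding the items of size zero, which are zero measures, the family is $(W,k_0)$-regular.

Every atom is within $\operatorname{diam}(\sigma_x)$ of the draw $x$ that produced it, and that draw is independent of the sets $Y_j$. By (14) and (1),
$$\mathbb E\,d(X,Y_j)\le C'4^jV/n,\qquad\mathbb E\Lambda(Y_j)\le2+CV2^{-j}.$$
Therefore $\mathbb EW\le C'V+2k_0^2$.

**Estimation.** Apply Theorem 1 with accuracy $\epsilon/C'$ and sampling rate $p/(\lambda+1)$. This fixes $k_0$. For large $n$, uniformly in $P$ and $\mathcal X$,
$$\mathbb E\big|\hat F-\|\Sigma\|\big|\le2\epsilon V.$$

We never draw $S_n$ or $S'$ in full. We first select the retained indices, and draw only those points. If more than $2k$ are selected, which has exponentially small probability, we output zero. Counting the tree, the pilot, the two $k$-samples and $Y_1$, one run uses at most $7k$ draws.

Clip $\hat F$ to $[0,n]$ and average $\lceil\epsilon^{-2}\rceil$ independent runs. For large $n$, this uses at most $\delta n$ draws. By Lemma 4, (21) and the variance bound, the average is within $C\epsilon V$ of $v(n)$ in $L^1$. Since $V\le2v(n)+\sqrt n$, dividing by $n$ and rescaling $\epsilon$ proves the theorem. ∎

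## Appendix D: Proof of Theorem 3

Put $\bar L=\mathcal L_n^*+n^{-1/2}$. For large $n$, we have $|\mathcal T|\le n/h\le g$, and the pilot is large enough for every forecast. Since $T\gamma_i(T)$ is non-decreasing and $\gamma_i(n)\le\mathcal L_n^*$,
$$\gamma_i(T)+T^{-1/2}\le g\bar L\qquad(T\in\mathcal T).$$
By Theorem 2, the largest forecast error has expectation at most $Kg^2\delta\bar L$.

Let $(T_i^*)$ be an oracle allocation, and put $T_i'=h\lceil(1-\theta)T_i^*/h\rceil$. Then $\sum T_i'\le n$ and $\gamma_i(T_i')\le\gamma_i(T_i^*)/(1-\theta)$. The allocation chosen in Step 4 therefore satisfies
$$\mathbb E\max_i\gamma_i(T_i)\le\frac{\mathcal L_n^*}{1-\theta}+2Kg^2\delta\bar L.$$
Extra draws only lower $\gamma_i$, so this also holds for the final counts, which we again call $T_i$.

Condition on the pilots and on the internal randomness of the scheme. The counts are then fixed and the remaining draws are i.i.d. Let $n_1=\lfloor\delta h\rfloor$, and let $S_{i,n_1}$ be the counting measure of the pilot of arm $i$. The conditional expected error of that arm is at most
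$$\gamma_i(T_i)+\|S_{i,n_1}-n_1P_i\|/h.$$
By Lemma 2 with horizon $h$, the last term has mean at most $C\delta^{1/3}g\bar L$. Hence
$$\mathcal R_n\le\big(2\theta+2Kg^2\delta+Cg\delta^{1/3}\big)\bar L.$$
Choose $\theta$ and then $\delta$ small.

For the last assertion, let $\epsilon\to0$ slowly with $n$. If some arm is not a point mass, then $\liminf\sqrt n\,\mathcal L_n^*>0$, so the additive term is negligible. ∎

## Appendix E: Proof of Theorem 4

Put $m=n/4$. Let $\Omega_1,\Omega_2$ be disjoint sets of size $2N$, where $N$ is arbitrarily large in terms of $n$. Let $\mathcal C$ consist of the sets $C_1\cup C_2$ with $C_1\subseteq\Omega_1$, $|C_1|\le m$, $C_2\subseteq\Omega_2$ and $|C_2|=N$.

On $\mathcal X=\Omega_1\cup\Omega_2\cup\mathcal C$, put $d(x,C)=1/2$ when $x\in C$, and give all other distinct pairs distance one. This is a metric. Its balls meet $\Omega_1\cup\Omega_2$ in the empty set, singletons, members of $\mathcal C$, and the whole set.

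Let $P_0$ be uniform on $\Omega_1\cup\Omega_2$. For $A\subset\Omega_2$ with $|A|=N$, let $P_A$ be the equal mixture of the uniform laws on $\Omega_1$ and on $A$. Our instances have one arm $P_A$ and all other arms $P_0$. Repeated observations have probability $o(1)$.

**The oracle.** Every $C\in\mathcal C$ has $P_0(C)=1/4+o(1)$. So two draws from $P_0$ give risk at most $3/4+o(1)$.

Consider $T$ distinct draws from $P_A$, of which $T^{(2)}$ lie in $\Omega_2$. Their discrepancy is at most $\max\{(T^{(2)}+m)/T,\,1/2\}+o(1)$. Taking $T=n-2(K-1)$ gives $\mathcal L_n^*\le3/4+o(1)$.

**The learner.** When all arms are $P_0$, some arm receives at most $cn/K$ draws in expectation. Replace it by $P_A$, with $A$ uniformly random. Conditioned on having no repetitions, its first $\lfloor cn\rfloor$ draws have almost the same law in both cases: given which half each draw lies in, they are uniform distinct points. For large $N$, some fixed $A$ therefore has $\mathbb ET\le cn/K+o(1)$, where $T$ is the number of draws from this arm.

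Take $C_1$ to contain as many observed points of $\Omega_1$ as allowed. Take $C_2$ to contain the observed points of $\Omega_2$, completed with points outside $A$. Then $P_A(C_1\cup C_2)=o(1)$, so the discrepancy is at least
$$\min\{1,(T^{(2)}+m)/T\}-o(1).$$

By Doob's inequality for reverse martingales, the largest deviation from $1/2$ of the fraction of draws in $\Omega_2$, over all sample sizes at least $m$, has mean at most $m^{-1/2}$. For $T\le m$, the minimum above equals one. Finally, since $n/T+T/n\ge2$,
$$\min\Big\{1,\ \frac12+\frac mT\Big\}\ge1-\frac T{4n}.$$
The learner's risk is thus at least $1-c/(4K)-o(1)$. Subtracting the oracle bound proves the theorem. ∎
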